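# Exact Q-Clustering with Two Terminals in Quasi-Polynomial Time for Fixed k

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a submodular cost on $n$ points and two points $s$ and $t$, we ask for the cheapest partition into $k$ clusters that keeps $s$ and $t$ apart. For every fixed $k$ we solve this problem exactly and deterministically in time $n^{O(\log n)}\,\mathrm{poly}(\log M)$. The cost may be any integer-valued submodular function, given by a value oracle and bounded by $M$ in absolute value. Keeping three points apart is NP-hard already for graph cuts, so two is the limit unless NP has quasi-polynomial algorithms. In the same time bound we obtain a $k$-cluster counterpart of the Gomory–Hu tree of minimum cut values.

## 1 Introduction

Many clustering criteria score a partition by adding up a cost $f(C)$ over its clusters. When $f$ is submodular, the algorithm of Queyranne (1998) finds the best partition into two clusters. This is the basis of the Q-Clustering of Narasimhan et al. (2005). In the Max-Sum criterion, $f(C)$ is minus the total similarity inside $C$. In the Minimum Description Length (MDL) criterion, the points are random variables and $f(C)$ is their joint entropy.

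Bosagh Zadeh and Carlsson (2012) study these criteria through trees. The Gomory–Hu tree records, for each pair of points, the cheapest way to place them in different clusters when there are two clusters. With more clusters, cutting edges of this tree gives only an approximation. We consider the exact question for $k$ clusters: what is the cheapest $k$-partition that separates two given points? This is also the simplest form of supervision, in which a user declares that two items do not belong together.

**Main result (Theorem 10).** *For every fixed $k\ge2$ and every integer-valued submodular $f$ with $|f|\le M$, given by a value oracle, a cheapest $k$-partition separating two given points can be found in deterministic time $n^{O(\log n)}\,\mathrm{poly}(\log M)$.*

The constraint cannot be imposed by a penalty for keeping the two points together, since such a penalty is not submodular. It also blocks the usual uncrossing arguments, which merge clusters freely.

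Our algorithm keeps a list of possible clusters for each point. It repeatedly finds assignments of boundedly many points that the optimum cannot follow, and uses them to shorten the lists. The main work is to show that a convex relaxation supplies such assignments. We uncross many fractional solutions, never merging the clusters of the two terminals, until they can be rounded with a strict gain.

The running time is quasi-polynomial, and we do not obtain a polynomial bound. The hidden constant grows very quickly with $k$, so the algorithm is not meant for practice.

### 1.1 Previous Work

Without terminals, Max-Sum is NP-hard when $k$ is part of the input and polynomial when $k$ is fixed (Goldschmidt and Hochbaum, 1994). Hypergraph $k$-cut is also polynomial for fixed $k$ (Chandrasekaran and Chekuri, 2020). For general submodular costs there are polynomial algorithms for $k=3$ (Okumoto et al., 2012), $k=4$ (Hirayama et al., 2023) and $k=5$ (Liu et al., 2026). A preprint of Hidaka (2018) claims all fixed $k$, but the later literature treats that question as open.

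With two terminals, Bérczi et al. (2019) gave a polynomial algorithm for graph cuts and fixed $k$. Bérczi et al. (2025) formulated the submodular problem, under the name $\{s,t\}$-separating submodular $k$-partition. With $k$ in the input and nonnegative costs, they obtain approximation factors $2$ for posimodular and $4/3$ for monotone functions. For fixed $k$ and nonnegative costs, a factor $2-2/k$ follows from Ene et al. (2013). We know of no published exact subexponential algorithm for this problem with $k\ge3$. Table 1 summarizes the situation.

| Fixed $k\ge3$ | Two terminals | Three terminals |
|---|---|---|
| Max-Sum | exact, polynomial | NP-hard |
| Nonnegative submodular, earlier work | constant-factor approximation | NP-hard |
| Integer-valued submodular, Theorem 10 | exact, quasi-polynomial | NP-hard |

**Table 1.** Separating given points with $k$ clusters.

We borrow several ideas. The relaxation, and rounding at a threshold above one half, come from Chekuri and Ene (2011). Lemma 3 is a fractional form of the isolating cut argument of Dahlhaus et al. (1994). Making progress by excluding one joint answer is the idea behind approximable sets (Beigel et al., 1995). Lemma 1 is a simple case of the container method, which goes back to Kleitman and Winston (1982).

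### 1.2 Formal Preliminaries

#### 1.2.1 Submodular Functions

Let $V$ be a set of $n$ points. A function $f:2^V\to\mathbb R$ is *submodular* if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B$. Write $f(N\mid K)=f(N\cup K)-f(K)$. This does not increase when points outside $N$ are added to $K$. The cost $f(P)$ of a partition $P$ is the sum of the costs of its clusters, which are always nonempty.

Subtracting a constant, we assume $f(\emptyset)=0$. Give the pairs of points the distinct weights $2^0,\dots,2^{\binom n2-1}$. Replace the integer $f(A)$ by $2^{\binom n2}f(A)$ minus the total weight of the pairs inside $A$. An optimum for the new function is an optimum for the old one, and bit lengths grow only polynomially. We may therefore assume that:

- different partitions of the same set have different costs;
- the submodular inequality is strict whenever neither of $A,B$ contains the other.

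#### 1.2.2 Separations

Fix distinct terminals $s,t\in V$. A *separation* is a partition of $V$ with $s$ and $t$ in different clusters. Its other clusters are *free*. We assume $n\ge k$ and put $r=k-2$. We write $P$ for the cheapest separation with $k$ clusters, and $\mathrm{OPT}=f(P)$.

An *$s$-set* contains $s$ but not $t$. The function $c(A)=f(A)+f(V\setminus A)$ is submodular.

#### 1.2.3 Fractional Separations

For $x\in\mathbb R_{\ge0}^V$, the Lovász extension is
$$\hat f(x)=\int_0^\infty f(\{x>\theta\})\,d\theta .$$
A *fractional separation* is a sequence $y=(y_s,y_1,\dots,y_p,y_t)$ of vectors in $[0,1]^V$ that sum to the all-ones vector and satisfy $y_s(s)=y_t(t)=1$. The vectors $y_1,\dots,y_p$ are *free*. The value $\hat f(y)$ is the sum of $\hat f$ over all the vectors. Minima and maxima of vectors are taken coordinatewise.

We use four standard facts.

**(F1)** For submodular $f$ with $f(\emptyset)=0$, we have $\hat f(x+x')\le\hat f(x)+\hat f(x')$ (Lovász, 1983).

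**(F2)** An integer-valued submodular function can be minimized over an interval of sets in polynomial time. A sum of Lovász extensions of such functions can be minimized exactly over an explicit rational polytope in polynomial time (Grötschel et al., 1988).

**(F3)** If $h$ and $-g$ are submodular and $g\le h$, then some function of the form $\alpha+\sum_{v\in N}w(v)$ lies between $g(N)$ and $h(N)$ for all $N$ (Frank, 1982; Lovász, 1983).

**(F4)** Let $ab$ be an edge of a 2-connected graph. The vertices can be ordered from $a$ to $b$ so that every other vertex has both an earlier and a later neighbour (Lempel et al., 1967).

## 2 Separation Results

Until Section 2.4 we assume $k\ge3$.

### 2.1 Lists and Obstructions

Label the clusters of $P$ as $V_0,\dots,V_{r+1}$, with $s\in V_0$ and $t\in V_{r+1}$. Write $P(v)$ for the label of $v$. We call $0$ and $r+1$ the terminal labels.

The algorithm gives each point a list $L(v)$ of labels, with $L(s)=\{0\}$ and $L(t)=\{r+1\}$. The lists are *correct* if $P(v)\in L(v)$ for all $v$. For a pair $e$ of labels, put
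$$U_e=\{v: e\subseteq L(v)\}.$$
The *list graph* $G$ has the labels as vertices, and its edges are the pairs with $U_e\ne\emptyset$. Let $G^+$ be $G$ together with the edge $\{0,r+1\}$.

**Definition.** An *obstruction* of length $d$ consists of edges $e_1,\dots,e_d$ of $G$, with repetitions allowed, and a polynomial-time rule. Given distinct points $x_i\in U_{e_i}$, the rule returns labels $\pi_i\in e_i$. If the lists are correct, we must have $P(x_i)\ne\pi_i$ for some $i$.

**Lemma 1.** *Suppose we have an obstruction of length $d$, and $|U_{e_i}|\ge2d^2$ for all $i$. For fixed $d$ we can compute, in polynomial time, at most $dn^d$ ways of shortening the lists with the following properties. Each removes at least a fraction $2^{-2d-1}$ of some $U_{e_i}$. If the original lists are correct, at least one of the results is correct.*

**Proof.** At least half of the tuples in $U_{e_1}\times\dots\times U_{e_d}$ have distinct entries. So some answer $\pi$ is returned on a set of tuples of density at least $2^{-d-1}$.

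At level $i$ we hold a subset of $U_{e_i}\times\dots\times U_{e_d}$ of density at least $2^{-d-i}$. Call $x\in U_{e_i}$ *heavy* if its set of continuations has density at least $2^{-d-i-1}$. At least a fraction $2^{-d-i-1}$ of $U_{e_i}$ is heavy. Output the lists obtained by deleting $\pi_i$ from every heavy point. If $i<d$, also pass to level $i+1$ once for each heavy $x$, with its set of continuations.

Suppose the lists are correct. As long as some heavy $x$ has $P(x)=\pi_i$, follow it. By the definition of an obstruction, this cannot happen at all $d$ levels. At the first level where it fails, the output is correct. ∎

### 2.2 Uncrossing and Rounding

Let $y$ and $y'$ be fractional separations. Distribute their vectors between two ordered sequences. The *left* sequence $x_1,\dots,x_p$ begins with $y_s$ and $y'_s$, and the *right* sequence $z_1,\dots,z_q$ begins with $y_t$ and $y'_t$. The free vectors may go anywhere after these.

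Put $u_i=\min(1,x_1+\dots+x_i)$. The *union* of the left sequence is $u_p$. For $i\ge2$, the *cell* of $x_i$ is $\max(0,u_{i-1}+x_i-1)$. For indicator vectors, a cell is the intersection of a set with the union of its predecessors. Define the union and cells of the right sequence in the same way.

A *flip* replaces $y$ and $y'$ by two outputs. The *left output* consists of the left cells and the right union. The *right output* consists of the left union and the right cells.

**Lemma 2.** *The two outputs are fractional separations. Together they have as many free vectors as $y$ and $y'$, and their values sum to at most $\hat f(y)+\hat f(y')$.*

**Proof.** Since $\sum x_i+\sum z_i=2$, the left cells sum to
$$\max\big(0,\textstyle\sum x_i-1\big)=1-\min\big(1,\textstyle\sum z_i\big).$$
So the left output sums to one. Its $s$-vector is the cell of $x_2$, and its $t$-vector is the right union. The right output is symmetric, and the count is immediate.

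By (F1), and by splitting the integral at $\theta=1$,
$$\hat f(u_{i-1})+\hat f(x_i)\ge\hat f(u_{i-1}+x_i)=\hat f(u_i)+\hat f(\text{cell of }x_i).$$
Sum this along both sequences. ∎

To *absorb* an $s$-set $A$ into $y_s$, set $y_s$ to $1$ on $A$ and all other vectors to $0$ on $A$.

**Lemma 3.** *Absorbing $A$ into $y_s$ increases $\hat f(y)$ by at most*
$$c(A)-\int_0^1 c\big(A\cap\{y_s>\theta\}\big)\,d\theta .$$
*The same holds with $s$ and $t$ exchanged.*

**Proof.** Flip $y$ with the separation $(A,V\setminus A)$. Take $(y_s,1_A)$ as the left sequence, and start the right sequence with $1_{V\setminus A}$. The right output is the result of absorbing $A$. The left output is $(y_s1_A,\,1-y_s1_A)$, and its value is the integral. ∎

The next lemma rounds a fractional separation that is spread over five nearly independent blocks. We round in one block, and pay for it by withdrawing the free clusters from the other four.

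**Lemma 4.** *Let $A,W_1,\dots,W_5,B$ partition $V$, with $s\in A$ and $t\in B$. Put $W=\bigcup_iW_i$ and*
$$\eta=\sum_{i=1}^5\Big[c(A\cup W_i)+c\big(A\cup(W\setminus W_i)\big)-c(A)-c(A\cup W)\Big].$$
*Let $y$ be a fractional separation with $r$ free vectors. Suppose that $y_s=1$ on $A$, that $y_t=1$ on $B$, and that each free vector equals $1$ somewhere in each $W_i$.*

*Then there is a separation $Q$ with $k$ clusters and $f(Q)\le\hat f(y)+\eta$. Its terminal clusters contain $A$ and $B$. For some $i$ and every $b$, its $b$-th free cluster contains $W_i\cap\{y_b=1\}$.*

**Proof.**

*1. Decouple the blocks.* For $N\subseteq W_i$, define
$$h_i(N)=f\big(N\mid A\cup(W\setminus W_i)\big),\qquad h_i'(N)=f\big(N\mid B\cup(W\setminus W_i)\big).$$
For $N\subseteq W$, let $\phi(N)=f(N\mid A)-\sum_ih_i(N\cap W_i)$. Define $\phi'$ in the same way from $B$ and the $h'_i$. Both vanish at $\emptyset$ and are nondecreasing, by submodularity.

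We have $\phi(W)\le\sum_i[f(W_i\mid A)-h_i(W_i)]$, and likewise for $\phi'$. These two upper bounds add up to $\eta$. Hence, for all $N,N'\subseteq W$,
$$\phi(N)\ge0,\qquad\phi'(N')\ge0,\qquad\phi(N)+\phi'(N')\le\eta.\tag{1}$$

*2. Normalize.* Let $N_i^*$ minimize $h_i(N)+h_i'(W_i\setminus N)$, with minimum $\lambda_i$. Apply (F3) to $h_i(N)$ and $\lambda_i-h_i'(W_i\setminus N)$. This gives weights $w$ on $W_i$ such that $N_i^*$ minimizes $h_i-w$ and $W_i\setminus N_i^*$ minimizes $h_i'-w$.

Subtracting these weights from $f$ shifts the values of all fractional separations equally and leaves $\eta$ unchanged. So we may assume $w=0$. Put
$$g_i=h_i-\min h_i,\qquad g_i'=h_i'-\min h_i',\qquad\lambda=f(A)+f(B)+\sum_i\lambda_i .$$

Let $Z,N\subseteq W_i$, let $K\subseteq W\setminus W_i$, and let $g$ be either $g_i$ or $g_i'$. Submodularity gives
$$f(Z\mid K)+g(N)\ge f(Z\cap N\mid K)+g(Z\cup N).\tag{2}$$
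Apply (2) first with $g_i$ and $N_i^*$, and then with $g_i'$ and $W_i\setminus N_i^*$. This yields
$$f(Z\mid K)\ge f(Z\cap N_i^*\mid K)\ge0.\tag{3}$$

*3. Bound $\hat f(y)$ from below.* Let $S^\theta$, $T^\theta$ and $C_b^\theta$ be the sets on which $y_s$, $y_t$ and $y_b$ exceed $\theta$. With integrals over $\theta\in[0,1)$, define
$$\alpha_i=\int g_i(S^\theta\cap W_i),\qquad\beta_i=\int g_i'(T^\theta\cap W_i),$$
$$\delta_i=\sum_b\int f\big(C_b^\theta\cap W_i\mid C_b^\theta\setminus W_i\big),\qquad p_i=\sum_b\int f(C_b^\theta\cap W_i).$$
The numbers $\alpha_i$ and $\beta_i$ are nonnegative, and so is $\delta_i$ by (3). Fix an $i$ that minimizes $\varepsilon_i=\alpha_i+\beta_i+\delta_i$.

Every $C\subseteq W$ satisfies $f(C)\ge f(C\cap W_i)+\sum_{l\ne i}f(C\cap W_l\mid C\setminus W_l)$. Together with (1), this gives
$$\hat f(y)\ge\lambda+p_i+\sum_{l\ne i}\varepsilon_l\ge\lambda+p_i+4\varepsilon_i.\tag{4}$$

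*4. Round.* Choose $\theta$ uniformly from $[\frac12,1)$, so that the sets $T^\theta,C_1^\theta,\dots,C_r^\theta$ are disjoint. Define $Q$ as follows.

- The free clusters are $Z_b^\theta=C_b^\theta\cap W_i$.
- The $t$-cluster consists of $B$, the set $T^\theta\cap W_i$, and the sets $W_l\setminus N_l^*$ for $l\neq i$.
- The $s$-cluster is everything else. Let $R^\theta$ be its part inside $W_i$.

This $Q$ has the required form. By (1),
$$f(Q)\le\lambda+\eta+g_i'(T^\theta\cap W_i)+\sum_bf(Z_b^\theta)+g_i(R^\theta).\tag{5}$$

*5. Bound the expectation.* The term $g_i'(T^\theta\cap W_i)$ has expectation at most $2\beta_i$.

For $Z\subseteq Z'\subseteq W_i$ and $K\subseteq W\setminus W_i$, submodularity and (3) give
$$f(Z)\le f(Z')+f(Z\mid K)-f(Z'\mid K)\le f(Z')+f(Z\mid K).$$
Take $Z=Z_b^\theta$, $Z'=C_b^{\theta-1/2}\cap W_i$ and $K=C_b^\theta\setminus W_i$. The expectation of $\sum_bf(Z_b^\theta)$ is twice its integral over $[\frac12,1)$. Bounding one of the two copies in this way shows that the expectation is at most $p_i+\delta_i$.

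For the last term, restrict all vectors to $W_i$ and put
$$z=1-\max(y_t,y_1,\dots,y_r),\qquad z_b=\min\big(y_b,\max(y_t,y_1,\dots,y_{b-1})\big).$$
Then $R^\theta=\{z\ge1-\theta\}$ and $z=y_s+\sum_bz_b$. Since $g_i\ge0$, (F1) gives
$$\mathbb E\,g_i(R^\theta)\le2\big(\hat h_i(z)-\min h_i\big)\le2\alpha_i+2\sum_b\hat h_i(z_b).$$
For any $\theta\in[0,1)$, put $N_b=(T^\theta\cup C_1^\theta\cup\dots\cup C_b^\theta)\cap W_i$ and $K_b=C_b^\theta\setminus W_i$. Then $\{z_b>\theta\}=C_b^\theta\cap N_{b-1}$. By (2),
$$h_i(C_b^\theta\cap N_{b-1})\le f(C_b^\theta\cap N_{b-1}\mid K_b)\le f(C_b^\theta\cap W_i\mid K_b)+g_i'(N_{b-1})-g_i'(N_b).$$
Summing over $b$ and integrating gives $\sum_b\hat h_i(z_b)\le\delta_i+\beta_i$.

Substituting the three bounds into (5), we obtain
$$\mathbb Ef(Q)\le\lambda+\eta+p_i+2\alpha_i+4\beta_i+3\delta_i .$$
By (4), this is at most $\hat f(y)+\eta$. ∎

We now show that a fractional separation cannot be cheap on average if all of its vectors share a large set of points at random.

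**Lemma 5.** *Let $0<\rho<1$, and let $X\subseteq V\setminus\{s,t\}$ have size $m\ge12000\,r/\rho^2$. Let $y$ be a random fractional separation with $r$ free vectors that is integral on $X$. Suppose the ordered partition that $y$ induces on $X$ is uniform among those with $k$ prescribed sizes, each at least $\rho m$. Then $\mathbb E\hat f(y)>\mathrm{OPT}$.*

**Proof.** For $Y\subseteq X$, let $\kappa(Y)$ be the minimum of $c(A)$ over $s$-sets with $A\cap X=Y$, and let $M(Y)$ be a minimizer. The function $\kappa$ is submodular, and strictly so on incomparable sets. Hence its average $\bar\kappa(j)$ over the sets of size $j$ is strictly concave in $j$.

Let $X_s$ and $X_t$ be the points of $X$ held by $y_s$ and $y_t$. Choose disjoint sets $I_1,\dots,I_5\subseteq X$ uniformly at random, each consisting of one point from every free vector. Write $I_J=\bigcup_{i\in J}I_i$ and $I=I_{\{1,\dots,5\}}$.

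*1. Build five blocks.* Put $\kappa_J=\kappa(X_s\cup I_J)$ and
$$\Gamma(J)=\sum_{i\in J}(\kappa_{\{i\}}-\kappa_\emptyset)-(\kappa_J-\kappa_\emptyset).$$
This function vanishes at $\emptyset$ and is nondecreasing. Let $\gamma=\Gamma(\{1,\dots,5\})$. Then
$$\kappa_J+\kappa_{J'}-\kappa_{J\cup J'}-\kappa_{J\cap J'}=\Gamma(J\cup J')+\Gamma(J\cap J')-\Gamma(J)-\Gamma(J')\le\gamma.\tag{6}$$

Call $c(A)-\kappa(A\cap X)\ge0$ the *excess* of an $s$-set $A$. The sets $M_i=M(X_s\cup I_i)$ have excess zero. By (6) and the submodularity of $c$, a set given by a formula in the $M_i$ with $q$ unions and intersections has excess at most $q\gamma$. Put
$$A=\bigcup_{i<l}(M_i\cap M_l),\qquad W_i=M_i\setminus A,\qquad W=\bigcup_iW_i,\qquad B=V\setminus(A\cup W).$$
The $W_i$ are disjoint, $A\cap X=X_s$, and $W_i\cap X=I_i$. The union of $A$ with any of the blocks takes at most $24$ operations, so its excess is at most $24\gamma$. With (6), the quantity in Lemma 4 satisfies $\eta\le5(48\gamma+\gamma)=245\gamma$.

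*2. Confine and round.* Absorb $A$ into $y_s$. By Lemma 3, this costs at most $c(A)-\kappa(X_s)\le24\gamma$. Then absorb $B$ into $y_t$. This costs at most
$$c(A\cup W)-\kappa(X\setminus X_t)\le\kappa(X_s\cup I)-\kappa(X\setminus X_t)+24\gamma .$$
Lemma 4 now gives a separation $Q$ with $k$ clusters and
$$f(Q)\le\hat f(y)+293\gamma+\kappa(X_s\cup I)-\kappa(X\setminus X_t).\tag{7}$$
Every free cluster of $Q$ meets $I$. Its $s$-cluster contains $X_s$, and its $t$-cluster contains $X\setminus(X_s\cup I)$.

*3. Improve $Q$.* We may absorb $M(X\setminus I)$ into the $s$-cluster. Alternatively, we may absorb $V\setminus M(I)$ into the $t$-cluster. Neither operation moves a point of $I$, so both leave $k$ nonempty clusters. By Lemma 3,
$$\mathrm{OPT}\le f(Q)+\kappa(X\setminus I)-\kappa(X_s),\qquad\mathrm{OPT}\le f(Q)+\kappa(I)-\kappa(X_s\cup I).\tag{8}$$

*4. Take expectations.* Let $\kappa_0=\min(\bar\kappa(5r),\bar\kappa(m-5r))$, and let $\kappa_0+\Delta$ be the maximum of $\bar\kappa$ on $[5r,m-5r]$. Strict concavity gives $\Delta>0$.

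The interval $[\rho m,(1-\rho)m]$ is at distance at least $\rho m/2$ from both $5r$ and $m-5r$. So on this interval concavity gives $\bar\kappa\ge\kappa_0+\rho\Delta/2$, and consecutive values differ by at most $\ell=2\Delta/(\rho m)$. The interval contains the sizes of $X\setminus X_t$ and of every $X_s\cup I_J$.

Each set at which $\kappa$ is evaluated above is uniform among the subsets of $X$ of its size. Hence $\mathbb E\gamma\le10r\ell$ and $\mathbb E[\kappa(X_s\cup I)-\kappa(X_s)]\le5r\ell$. Combine (7) with whichever inequality in (8) produces $\kappa_0$ in expectation. This gives
$$\mathrm{OPT}\le\mathbb E\hat f(y)+2935\,r\ell-\rho\Delta/2<\mathbb E\hat f(y),$$
where the last step uses the bound on $m$. ∎

### 2.3 Obstruction Theorems

Lemma 5 needs one set shared by all $k$ vectors, while the lists only provide sets shared by pairs of labels. We bridge this gap with flips.

Attach to each edge $e$ of $G$ a *pool* $X_e\subseteq V\setminus\{s,t\}$, with the pools pairwise disjoint. A *pattern* assigns to each point of $X_e$ one of the two labels in $e$. A fractional separation with $k$ vectors *follows* a pattern if every pool point lies wholly in the vector with its label.

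A *scheme* is a fixed sequence of flips applied to $N$ inputs, which follow patterns $\sigma_1,\dots,\sigma_N$. It has $N$ outputs. The *profile* of $x\in X_e$ is $(\sigma_1(x),\dots,\sigma_N(x))\in e^N$. Flips act coordinatewise, so the profile determines which vector of each output holds $x$.

A vector is *present* at $e$ if some profile in $e^N$ lands in it. An output is *complete* if it has exactly $k$ vectors, all present at one common edge.

**Lemma 6.** *Suppose each of the labels $1,\dots,r$ has both a smaller and a larger neighbour in $G$. Then some scheme, depending only on $G$, has only complete outputs.*

**Proof.** Suppose we flip two objects that depend on disjoint sets of inputs. Their profiles can be combined freely, which gives two rules.

- A union is present at $e$ if some member of its sequence is.
- The cell of a vector is present at $e$ if both that vector and an earlier vector from the other object are.

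A *shape* records the vectors of an object together with some edges at which each is guaranteed to be present. Call a multiset of shapes *attainable* if some positive multiple of it describes the outputs of a scheme. Multiples of attainable multisets are attainable.

We may also replace any two members by the shapes that the two rules give for a flip. To see this, take two copies of the scheme on disjoint inputs. Flip the objects representing the first member in each copy with those representing the second member in the other copy. So we may argue with shapes alone.

We proceed in stages $j=1,\dots,r+1$. At stage $j$, an edge $\{a,b\}$ with $a<b$ is *live* if $b\ge j$, *crossing* if $a<j\le b$, and *due* if $b=j$. We use two kinds of shape.

An *open* shape has the following vectors:

- an $s$-vector, present at all crossing edges;
- for each label $b\ge j$, a *main* vector present at all edges containing $b$, where the main vector of $r+1$ is the $t$-vector;
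- any number of *extra* free vectors, each assigned to a live edge at which it is present.

A *receiver* for a due edge $e$ has an $s$-vector present at all crossing edges and a $t$-vector present at all live edges. Its free vectors, if any, are present at $e$.

The inputs are open at stage $1$. We need two operations.

*Merge.* Take two open shapes. The left sequence consists of the two $s$-vectors. The right sequence lists the pairs of main vectors in decreasing order of label, followed by all extra vectors.

The left output is a receiver with no free vectors. The right output is open, for the following reasons. The cell of the second vector in each pair is again a main vector. The cell of the first vector of a label $b\le r$ is present at an edge from $b$ to a larger neighbour, and becomes an extra vector assigned to that edge. This edge is not due. Each old extra vector remains present at its edge, because both main vectors of the larger end come earlier.

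*Transfer.* Take a receiver for $e$, and an open shape with a free vector $C$ present at $e$. The left sequence consists of the two $s$-vectors, the free vectors of the receiver, and $C$. The right sequence starts with the $t$-vector of the receiver and contains everything else.

Both $s$-vectors are present at $e$, so the left output is a receiver for $e$ with one more free vector. In the right output, the remaining vectors of the open shape stay present at the same live edges as before. Its $s$-vector also becomes present wherever $C$ was.

A receiver with $r$ free vectors is complete, and we set it aside. Flips preserve both the number of shapes and the number of free vectors. So whenever all receivers have been set aside, the $\nu$ open shapes hold exactly $r\nu$ free vectors. We take multiples as needed for divisibility, and continue as follows.

1. At a stage $j\le r$, consider each due edge in turn, and let $rq$ extra vectors be assigned to it. Every open shape also has a free main vector, so $q<\nu$. Merge $q$ times, and transfer $r$ of these extra vectors to each new receiver.
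2. Next choose an edge $e$ from $j$ to a smaller neighbour, and write $\nu=(r+1)q$. Merge $q$ times. Transfer the main vectors of label $j$ from the $rq$ remaining open shapes, $r$ to each new receiver for $e$. These $rq$ shapes are now open at stage $j+1$.
3. At stage $r+1$, every free vector is extra and its edge is due. Arrange that the number assigned to each edge is divisible by $r$. Merge $\nu-1$ times, and give each receiver $r$ extra vectors of a single edge. The last open shape is left with $r$ extra vectors of a single edge, so it is complete too. ∎

**Theorem 7.** *If $G^+$ is 2-connected, there is an obstruction whose length is bounded in terms of $k$.*

**Proof.** By (F4), we may renumber the labels $1,\dots,r$ so that Lemma 6 applies. Let its scheme have $N$ inputs, and put $m=12000\,r\,4^N$. The obstruction lists each edge of $G$ exactly $m$ times. A tuple of distinct points is then a system of pools of size $m$.

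For a pattern $\sigma$, let $\Lambda(\sigma)$ be the least value of a fractional separation that follows $\sigma$. The rule returns a pattern maximizing $\Lambda$, which (F2) finds in polynomial time. If $P$ follows $\sigma$, then $\Lambda(\sigma)\le\mathrm{OPT}$. So it suffices to show that some pattern has $\Lambda(\sigma)>\mathrm{OPT}$.

In each pool, assign profiles uniformly at random, using each profile exactly $m/2^N$ times. This defines patterns $\sigma_1,\dots,\sigma_N$. Run the scheme on minimizers for these patterns.

Each output is complete. So it splits some fixed pool uniformly at random into $k$ parts of fixed sizes, each at least $m/2^N$. By Lemma 5 with $\rho=2^{-N}$, its expected value exceeds $\mathrm{OPT}$. By Lemma 2, $\mathbb E\sum_i\Lambda(\sigma_i)>N\cdot\mathrm{OPT}$. ∎

**Theorem 8.** *If $G^+$ is connected and has a cut vertex, there is an obstruction of length at most $k^2$.*

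**Proof.** Let $u$ be a cut vertex. The terminal labels are adjacent in $G^+$, so some component $H$ of $G^+-u$ contains neither of them. Put $\Omega=\{v:L(v)\cap H\ne\emptyset\}$. The list of every point of $\Omega$ is contained in $H\cup\{u\}$, and $s,t\notin\Omega$.

*1. Define the rule.* Work in the connected graph $G[H\cup\{u\}]$, and start with $J=\{u\}$. While some label is at distance exactly two from $J$, add one such label to $J$. Put $K=H\setminus J$. Then $J$ is independent, and the set $E$ of edges between $J$ and $K$ connects $J\cup K$.

Since $J$ is independent, the sets $R_j=\{v\in\Omega:j\in L(v)\}$ for $j\in J$ are disjoint. On subsets of their union $R$, define the submodular function
$$F(B)=f(\Omega\setminus B)+\sum_{j\in J}f(B\cap R_j).$$

The obstruction takes two points $x_e,x_e'\in U_e$ for each $e\in E$, and a third point $x''\in U_{e_0}$ for one fixed $e_0\in E$. Put $X=\{x_e:e\in E\}$, $X'=\{x_e':e\in E\}$ and
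$$\mu(X,X')=\min\{F(B):X\subseteq B\subseteq R\setminus(X'\cup\{x''\})\}.$$
Compute $\mu(X,X')$ and $\mu(X',X)$ by (F2). Exchange the names $X$ and $X'$ if necessary, so that $\mu(X,X')\le\mu(X',X)$. The rule gives each $x_e'$ the end of $e$ in $J$. It gives each $x_e$, and also $x''$, the end of its edge in $K$.

*2. Uncross.* Suppose the lists are correct and $P$ has these labels. Put $P_a=V_a\cap\Omega$, so that $P_a=V_a$ for $a\in H$. Let $P_J$ and $P_K$ be the corresponding unions, which partition $\Omega$. Let $B$ attain $\mu(X,X')$, and put $D=(\Omega\setminus B)\cup P_J$. Repeated submodularity gives
$$f(\Omega\setminus B)+\sum_{j\in J}f(P_j)\ge f(D)+\sum_{j\in J}f(P_j\setminus B).$$

For each edge $e=\{j,a\}\in E$, the sets $B\cap R_j$ and $P_a$ share the point $x_e$. So the $|H|+1$ sets $B\cap R_j$ (for $j\in J$) and $P_a$ (for $a\in K$) can be ordered so that each one after the first meets an earlier one. Their cells $Z_1,\dots,Z_{|H|}$ are nonempty and partition $B\cap P_K=\Omega\setminus D$. Moreover,
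$$\sum_{j\in J}f(B\cap R_j)+\sum_{a\in K}f(P_a)\ge f(B\cup P_K)+\sum_if(Z_i).$$

Add the two inequalities. With $B'=P_J\setminus B$, we obtain
$$F(B)+\sum_{a\in H\cup\{u\}}f(P_a)\ge F(B')+f(D)+\sum_if(Z_i).$$
The set $B'$ is feasible for $\mu(X',X)$, so $F(B')\ge F(B)$.

*3. Compare with $P$.* Since $V_u\cap D=P_u$, we have $f(V_u\cup D)-f(V_u)\le f(D)-f(P_u)$. Replace $V_u$ by $V_u\cup D$, and replace the clusters with labels in $H$ by the $Z_i$. The result is a separation with $k$ clusters and cost at most $f(P)$.

This separation places $x_{e_0}$ and $x''$ in different clusters, while $P$ keeps them together. That contradicts the uniqueness of $P$. ∎

### 2.4 Main Theorems

We first record that the restriction to two terminals is necessary. This is a direct consequence of Dahlhaus et al. (1994).

**Theorem 9.** *For every fixed $k\ge3$, finding a cheapest $k$-partition that places three given points in three different clusters is NP-hard, even when $f$ is a graph cut function.*

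**Proof.** Finding a minimum cut that separates three terminals of a graph from one another is NP-hard (Dahlhaus et al., 1994). Add $k-3$ isolated vertices. Every three-way cut extends to a feasible $k$-partition with the same crossing edges. Conversely, merging clusters turns any feasible $k$-partition into a three-way cut of no greater weight. ∎

**Theorem 10.** *Fix $k\ge2$. Let $f$ be an integer-valued submodular function on $n\ge k$ points, given by a value oracle, with $|f|\le M$. For distinct points $s$ and $t$, a cheapest $k$-partition separating $s$ from $t$ can be found in deterministic time $n^{O(\log n)}\,\mathrm{poly}(\log M)$. The implied constants depend only on $k$.*

**Proof.** Normalize $f$ as in Section 1.2.1. Its restrictions to subsets of $V$ inherit the two assumptions made there.

We use induction on $k$. The case $k=2$ is (F2). For $k\ge3$, let $d$ bound the lengths of the obstructions in Theorems 7 and 8. Start with full lists at all points other than $s$ and $t$. Build a search tree by applying, at each node, the first applicable step below.

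1. If some nonempty $U_e$ has fewer than $2d^2$ points, branch over all ways of reducing their lists to single labels.
2. If $G^+$ is connected, Theorem 7 or Theorem 8 gives an obstruction. Branch over the lists produced by Lemma 1.
3. Otherwise the node is a leaf. Some component $H$ of $G^+$ contains no terminal label. Put $\Omega=\{v:L(v)\cap H\ne\emptyset\}$. Compute a cheapest $|H|$-partition of $\Omega$ and a cheapest separation of $V\setminus\Omega$ with $k-|H|$ clusters. If both exist, record their union as a candidate.

Return the cheapest candidate.

Both problems in step 3 have fewer than $k$ clusters. The first is trivial if $|H|=1$, and otherwise we solve it by trying every pair of points of $\Omega$ as terminals. So induction applies to both.

Every candidate is a separation with $k$ clusters. The root has correct lists, and every internal node with correct lists has a child with correct lists. At a leaf with correct lists, $\Omega$ is exactly the union of the clusters of $P$ with labels in $H$. The candidate at that leaf costs at most $\mathrm{OPT}$.

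The sets $U_e$ never grow, and each branching removes at least a fraction $2^{-2d-1}$ of a nonempty one. So the tree has depth $O(\log n)$. Each node has $O(n^d)$ children, which gives $n^{O(\log n)}$ nodes. The recursion has depth less than $k$, and the time bound follows. ∎

Any set of points that must stay together can be contracted to a single point, and contraction preserves submodularity. So Theorem 10 also covers two classes of labelled examples, where each class must lie within one cluster and the two clusters must differ.

**Corollary 11.** *Under the assumptions of Theorem 10, let $\lambda_k(u,v)$ be the least cost of a $k$-partition separating $u$ from $v$. In time $n^{O(\log n)}\,\mathrm{poly}(\log M)$ one can construct a weighted tree on $V$ in which, for all $u\neq v$, the lightest edge on the path from $u$ to $v$ has weight $\lambda_k(u,v)$.*

**Proof.** Compute all the values by Theorem 10, and take a maximum spanning tree of the complete graph with weights $\lambda_k$. The rest is the argument of Gomory and Hu (1961). By maximality, $\lambda_k(u,v)$ is at most every weight on the path. Conversely, a partition that separates $u$ from $v$ also separates the ends of some edge of the path. ∎

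Entropy is not integer-valued, so MDL needs one more step.

**Corollary 12.** *Fix $k\ge2$. Let $f$ be a real-valued submodular function with $|f|\le M$, given by an oracle that evaluates it to any requested precision. A $k$-partition separating $s$ from $t$, with cost within an additive $\epsilon$ of the best, can be found in time $n^{O(\log n)}\,\mathrm{poly}(\log(M/\epsilon))$.*

**Proof.** Put $\delta=\epsilon/(2k+2n^2)$. Let $\tilde f(A)$ be a fixed integer multiple of $\delta$ within $\delta$ of $f(A)$. On incomparable sets, the function $-2\delta|A|^2$ satisfies the submodular inequality with slack at least $4\delta$. Hence $\tilde f(A)-2\delta|A|^2$ is submodular. Divide it by $\delta$ and apply Theorem 10. The error is at most $2k\delta+2n^2\delta=\epsilon$. ∎

## 3 Conclusions & Future Directions

For a fixed number of clusters and any integer-valued submodular cost, the best clustering that separates two given points can be computed exactly in quasi-polynomial time. All of these optimal values fit in a single tree, as they do for two clusters. Unless NP has quasi-polynomial algorithms, NP-hardness begins at three terminals.

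The main remaining question is whether the running time can be made polynomial. The obstructions have bounded length, and the factor $\log n$ in the exponent comes only from the repeated use of Lemma 1. A second question is which larger systems of separation constraints are tractable. The first case is two points that must each avoid a third but may share a cluster. Lemma 6 does not cover it, because that lemma allows every free cluster to merge with either terminal cluster.
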